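# A sharp parameter threshold for strong convergence of the FMSD spectral conjugate gradient method under the Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral conjugate gradient method FMSD of Novkaniza, Malik, Sulaiman and Aldila depends on a parameter $\mu>0$. Under the weak Wolfe line search, its gradient norms are known to have lower limit zero if the level set is bounded and the gradient is Lipschitz continuous. We show that $\mu=1$ is the exact threshold for replacing the lower limit by a limit.

For $\mu>1$, the angle between the search direction and the negative gradient is at most $\arcsin(1/\mu)$, whatever the line search, and this bound is sharp. With weak Wolfe steps, the whole gradient sequence then tends to zero for every continuously differentiable function with a bounded level set. A Lipschitz gradient gives an $O(\epsilon^{-2})$ iteration bound, and a linear rate if the Polyak–Łojasiewicz inequality also holds.

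For each $0<\mu\le1$, we construct a coercive function of four variables with Lipschitz gradient on which a run with strong Wolfe steps has a nonstationary accumulation point. No iteration bound polynomial in $1/\epsilon$ holds in this range. The convergence results are restored for every $\mu>0$ if the line search is kept uniformly inexact at regular intervals.

**Mathematics subject classification:** 65K10, 90C52, 90C26.

**Keywords:** unconstrained optimization, spectral conjugate gradient method, angle condition, strong convergence, counterexample

## 1. Introduction

Fitting a regression model to data leads to the problem
$$\min_{r\in\mathbb R^n}f(r),\tag{1}$$
where $f$ is continuously differentiable with gradient $h=\nabla f$. Novkaniza et al. [1] introduced the spectral conjugate gradient (CG) method FMSD for (1) and applied it to a regression model of COVID-19 data. This paper asks when that method drives the whole gradient sequence to zero, and how fast.

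A CG method generates $r_{k+1}=r_k+\alpha_kz_k$, where $z_1=-h_1$, $z_k=-h_k+\beta_kz_{k-1}$ and $h_k=h(r_k)$. For fixed $0<\delta<\sigma<1$, the weak Wolfe line search selects $\alpha_k>0$ with
$$f(r_{k+1})\le f(r_k)+\delta\alpha_kh_k^Tz_k,\tag{2}$$
$$h_{k+1}^Tz_k\ge\sigma h_k^Tz_k.\tag{3}$$
The strong version requires $|h_{k+1}^Tz_k|\le-\sigma h_k^Tz_k$ in place of (3). With $q_{k-1}=h_k-h_{k-1}$, the parameters of Fletcher and Reeves [2] and of Dai and Yuan [3] are
$$\beta_k^{FR}=\frac{\|h_k\|^2}{\|h_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|h_k\|^2}{z_{k-1}^Tq_{k-1}}.$$
The classical theorems for these methods [3, 4] conclude that
$$\liminf_{k\to\infty}\|h_k\|=0.\tag{4}$$

Jian et al. [5] proposed a spectral method of this type. FMSD combines their numerator and spectral parameter with a denominator of Zheng and Shi [6], which contains a constant $\mu>0$. Theorem 2.6 of [1] proves (4) for FMSD with weak Wolfe steps, assuming a bounded level set and a Lipschitz gradient. It states no rate, and it leaves open *strong convergence*, that is, $\|h_k\|\to0$.

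Stronger guarantees for nonconvex problems have been obtained by controlling the direction explicitly. Li, Ni and Zhang [7] truncate $\beta_k$ at a multiple of $\|h_k\|/\|z_{k-1}\|$, which gives an angle condition and strong convergence without Lipschitz continuity. Complexity bounds have been derived from restart tests [8] and fallback safeguards [9]. For strongly convex functions and exact line searches, Das Gupta et al. [10] bound the quality of unmodified CG directions.

On the negative side, Powell [11] constructed examples on which the Polak–Ribière method fails. Recent examples concern the DFP method [12] and vector versions of the FR and DY methods [13]. In those examples even (4), or its vector analogue, fails. Under the assumptions of [1] this cannot happen for FMSD.

We prove the following for the unmodified FMSD method.

- For $\mu>1$, it satisfies an angle condition with the sharp constant $\sqrt{1-\mu^{-2}}$, independently of $f$ and of the line search. With weak Wolfe steps, (4) becomes a full limit and the Lipschitz assumption can be dropped. Under the assumptions of [1], $\sum_k\|h_k\|^2<\infty$ (Theorem 2.5).
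- For $0<\mu\le1$ and $n\ge4$, strong convergence can fail under the assumptions of [1], even with strong Wolfe steps. There is also no polynomial iteration bound (Theorem 3.5).

The passage from an angle condition to convergence is classical [14–16]. The new ingredients are the angle recursion in Lemma 2.1 and the construction in Section 3. That construction follows the approach of [11–13], in which iterates and gradients are prescribed first and a function is then fitted to them. Its planar part uses the jamming effect described by Powell [17] for the FR method.

Section 2 recalls the method and proves the convergence results. Section 3 shows that they are sharp. Section 4 applies them to regression models, and Section 5 concludes.

## 2. Method, algorithm and convergence analysis

The FMSD direction [1] is $z_1=-h_1$ and
$$z_k=-(1+|\tau_k|)h_k+\beta_kz_{k-1},\qquad k\ge2,\tag{5}$$
where
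$$\tau_k=\frac{h_k^Tz_{k-1}}{-h_{k-1}^Tz_{k-1}},\qquad
\beta_k=\frac{\|h_k\|^2-(h_k^Tz_{k-1})^2/\|z_{k-1}\|^2}{\max\{\mu\|z_{k-1}\|\|q_{k-1}\|,\ z_{k-1}^Tq_{k-1}\}}.$$

**Algorithm 1 (FMSD [1]).**

1. Choose $r_1$ and $\mu>0$, and put $k=1$.
2. Stop if $h_k=0$. Otherwise form $z_k$ as above.
3. Find $\alpha_k$ by a line search and put $r_{k+1}=r_k+\alpha_kz_k$.
4. Increase $k$ by one and return to Step 2.

We assume that $h_k\ne0$ for all $k$. The formula for $\beta_k$ requires $q_{k-1}\neq0$, which (3) guarantees along descent directions. Write
$$u_k=\frac{z_k}{\|z_k\|},\qquad c_k=-h_k^Tu_k,\qquad s_k=\alpha_k\|z_k\|.$$
Let $T_k$ be the tangent of the angle between $z_k$ and $-h_k$. Then $T_1=0$, and $c_k=\|h_k\|/\sqrt{1+T_k^2}$ for a descent direction.

**Lemma 2.1.** *Let $\mu>0$, and let the steps be arbitrary subject to $q_k\ne0$. Then $h_k^Tz_k\le-\|h_k\|^2$ for all $k$, and for $k\ge2$,*
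$$T_k\le\max\Big\{T_{k-1},\ \tfrac1\mu\sqrt{1+T_{k-1}^2}\Big\}.\tag{6}$$
*If the steps satisfy (3), then also*
$$T_k\le\frac{T_{k-1}}{1+(1-\sigma)|\tau_k|}+\frac1\mu.\tag{7}$$

*Proof.* The descent inequality holds for $k=1$. Assume it for $k-1$, and abbreviate $u=u_{k-1}$, $c=c_{k-1}>0$, $q=q_{k-1}$, $T=T_{k-1}$ and $\tau=\tau_k$. Put
$$a=h_k^Tu=\tau c,\qquad m=\|h_k-au\|,\qquad b=\max\{\mu\|q\|,\,c+a\}.$$
Then (5) reads $z_k=-(1+|\tau|)h_k+(m^2/b)u$. Define $B=(1+|\tau|)b-a$ and $a_-=\max\{-a,0\}$.

- **Case 1:** $a>0$. Then $b\ge c$, so $a\le\tau b$. Hence $am^2/b\le|\tau|\|h_k\|^2$ and $B\ge b$.
- **Case 2:** $a\le0$. Then $am^2/b\le0$ and $B\ge b+a_-$.

In both cases $B\ge b+a_-$ and
$$-h_k^Tz_k=(1+|\tau|)\|h_k\|^2-am^2/b\ge\|h_k\|^2.$$

The component of $z_k$ orthogonal to $h_k$ has length $m^3/(b\|h_k\|)$. Since $m\le\|h_k\|$,
$$T_k=\frac{m^3}{(1+|\tau|)b\|h_k\|^2-am^2}\le\frac mB.\tag{8}$$

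Let $e$ be the length of the component of $q$ orthogonal to $u$, so that $\|q\|^2=(c+a)^2+e^2$. The component of $h_{k-1}$ orthogonal to $u$ has length $cT$. The triangle and Cauchy–Schwarz inequalities give
$$m\le cT+e\le(c+a)T+e+a_-T\le\|q\|\sqrt{1+T^2}+a_-T.$$
Using $\|q\|\le b/\mu$ in (8), we obtain
$$T_k\le\frac{b\,\mu^{-1}\sqrt{1+T^2}+a_-T}{b+a_-}.$$
The right side is a weighted mean of the two terms in (6), which proves (6).

Under (3) we have $\tau\ge-\sigma$, and always $b\ge(1+\tau)c$. Thus $B\ge(1+\tau)c$ if $\tau\ge0$, and $B\ge(1-\tau^2+|\tau|)c$ if $\tau<0$. In either case $B\ge(1+(1-\sigma)|\tau|)c$. Also $B\ge b\ge\mu e$. Inserting these bounds in $T_k\le(cT+e)/B$ proves (7). ∎

Let $\mathcal B=\{r:f(r)\le f(r_1)\}$, $f_*=\inf f$ and $\Delta=f(r_1)-f_*$.

**Assumption 2.2.**

*(A1) The function $f$ is bounded below, and $h$ is uniformly continuous on $\mathcal B$.*

*(A2) The gradient $h$ is Lipschitz continuous on $\mathcal B$ with constant $L$.*

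By compactness, (A1) holds for every continuously differentiable $f$ with bounded $\mathcal B$. We use (A2) only for rates. The next estimate is standard [14, 15].

**Proposition 2.3.** *Weak Wolfe steps satisfy*
$$f(r_k)-f(r_{k+1})\ge\delta s_kc_k,\qquad\|q_k\|\ge(1-\sigma)c_k.\tag{9}$$
*Under (A2), they satisfy $f(r_k)-f(r_{k+1})\ge\delta(1-\sigma)c_k^2/L$.*

*Proof.* The first inequality is (2), and (3) gives $q_k^Tu_k\ge(1-\sigma)c_k$. Under (A2), combine these with $\|q_k\|\le Ls_k$. ∎

We consider two alternative conditions.

- **(C1)** $\mu>1$.
- **(C2)** $\mu>0$, and there are $\bar\tau>0$ and $M\in\mathbb N$ such that any $M$ consecutive indices $k\ge2$ include one with $|\tau_k|\ge\bar\tau$.

If $f$ is bounded below, (C2) can be enforced for any $\bar\tau\le\sigma$, because the smallest step giving equality in (3) also satisfies (2).

**Lemma 2.4.** *Under (C1), or under (C2) and (3), we have $c_k\ge\kappa\|h_k\|$ for all $k$. The respective constants are*
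$$\kappa=\sqrt{1-\mu^{-2}}\qquad\text{and}\qquad\kappa=\Big[1+\frac{M^2(1+\lambda)^2}{\mu^2\lambda^2}\Big]^{-1/2},\quad\lambda=(1-\sigma)\bar\tau.$$

*Proof.* For $\mu>1$, the number $T_*=(\mu^2-1)^{-1/2}$ satisfies $\sqrt{1+T_*^2}=\mu T_*$. Hence (6) gives $T_k\le T_*$ by induction. Under (C2), iterating (7) gives
$$T_k\le\frac1\mu\sum_{j\ge0}(1+\lambda)^{-\lfloor j/M\rfloor}=\frac{M(1+\lambda)}{\mu\lambda}.$$
Now use $c_k=\|h_k\|/\sqrt{1+T_k^2}$. ∎

**Theorem 2.5.** *Let Algorithm 1 use weak Wolfe steps. Suppose that (A1) and one of (C1), (C2) hold, and take $\kappa$ from Lemma 2.4.*

1. *We have $\lim_{k\to\infty}\|h_k\|=0$. In particular, every accumulation point is stationary.*
2. *If (A2) holds, then*
$$\sum_{k\ge1}\|h_k\|^2\le S:=\frac{L\Delta}{\delta(1-\sigma)\kappa^2}.$$
*Hence at most $S\epsilon^{-2}$ indices have $\|h_k\|\ge\epsilon$.*
3. *If (A2) holds and $\|h\|^2\ge2\nu(f-f_*)$ on $\mathcal B$ for some $\nu>0$, then*
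$$f(r_{k+1})-f_*\le\Big(1-\frac{2\nu\delta(1-\sigma)\kappa^2}{L}\Big)(f(r_k)-f_*).$$

*Proof.* Suppose that $\|h_k\|\ge\epsilon>0$ along a subsequence. Then $c_k\ge\kappa\epsilon$ along it. By (9), $\sum s_kc_k<\infty$, so $s_k\to0$ along the subsequence. Uniform continuity then gives $q_k\to0$ along it. This contradicts $\|q_k\|\ge(1-\sigma)\kappa\epsilon$ and proves part 1.

Under (A2), Proposition 2.3 and Lemma 2.4 give
$$f(r_k)-f(r_{k+1})\ge\delta(1-\sigma)\kappa^2\|h_k\|^2/L.$$
Summing proves part 2. Inserting the lower bound for $\|h_k\|^2$ proves part 3. ∎

The order $L\Delta\epsilon^{-2}$ is the best dimension-free order that any first-order method can guarantee for functions with Lipschitz gradient [18].

**Remark 2.6.** For $\mu=1$, (6) gives $1+T_k^2\le k$. Under (A1), (A2) and weak Wolfe steps, Proposition 2.3 therefore yields
$$\sum_{k\ge1}\frac{\|h_k\|^2}{k}\le\frac{L\Delta}{\delta(1-\sigma)}.$$
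This is stronger than (4), but the next section shows that the gradients need not tend to zero.

## 3. Counterexamples and sharpness

When $\|q_{k-1}\|$ is large compared with $c_{k-1}$, the term containing $\mu$ reduces $\beta_k$. Our example therefore raises the gradient norm in many small steps. First, planar spirals make the direction almost orthogonal to a small gradient. Next, a helix raises the gradient norm to one while $f$ barely decreases. Finally, this passage is repeated in disjoint slabs of $\mathbb R^4$.

The constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute. We write $e_i$ for the coordinate vectors, $B(x,d)$ for an open ball, and $\|W\|_{C^1}=\sup|W|+\sup\|\nabla W\|$.

### 3.1. Paths and interpolation

A *state* is a pair $(u,h)$ with $\|u\|=1$ and $c=-h^Tu>0$. Its *angle* $\gamma\in(0,\pi/2]$ is defined by $c=\|h\|\sin\gamma$, so that $T=\cot\gamma$.

If the next gradient $h'\ne0$ is orthogonal to $u$, then (5) gives the next unit direction
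$$u'=\cos\gamma'\,u-\sin\gamma'\,\frac{h'}{\|h'\|},\qquad\tan\gamma'=\frac{\max\{c,\ \mu\|h'-h\|\}}{\|h'\|}.\tag{10}$$
We call $(u',h')$ a *successor* of $(u,h)$. Its angle is $\gamma'$.

A *path* is a sequence of points $r_k$ and successive states $(u_k,h_k)$ with $r_{k+1}=r_k+s_ku_k$ and $s_k>0$. A function $f$ *carries* the path if
$$\nabla f(r_k)=h_k,\qquad f(r_k)-f(r_{k+1})\ge s_kc_k.\tag{11}$$
These notions are invariant under rigid motions. A carried path with $u_1=-h_1/\|h_1\|$ is a run of Algorithm 1. Since $h_{k+1}^Tz_k=0$, its steps satisfy the strong Wolfe conditions for all $0<\delta<\sigma<1$.

**Lemma 3.1.** *Let $X$ be a finite set. For $x\in X$, let $0<d_x\le\min\{1,\operatorname{dist}(x,X\setminus\{x\})\}$, $|a_x|\le\Lambda d_x^2$ and $\|g_x\|\le\Lambda d_x$. There is a smooth $W$, supported in $\bigcup_xB(x,d_x/2)$, with $W(x)=a_x$ and $\nabla W(x)=g_x$ on $X$, such that*
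$$\operatorname{Lip}(\nabla W)=O(\Lambda),\qquad\|W\|_{C^1}=O(\Lambda\max d_x).$$

*Proof.* Fix a smooth radial cutoff $\eta$ that is supported in $B(0,1/2)$ and equals one near $0$. Put
$$W(r)=\sum_{x\in X}\eta\big((r-x)/d_x\big)\big(a_x+g_x^T(r-x)\big).$$
The summands have disjoint supports, and the bounds follow from the product rule. ∎

**Remark 3.2.** For $\mu>1$ and $n\ge2$, the constant $\sqrt{1-\mu^{-2}}$ in Lemma 2.4 is optimal. Any successor of the initial state has $T>0$. From then on choose $h'=(1+T^{-2})(h+cu)$. Then $\|h'\|=c(T+T^{-1})$ and $\|h'-h\|=c\sqrt{1+T^{-2}}$, so (10) gives $T'=\sqrt{1+T^2}/\mu$. Hence $T_k\to T_*$. Every finite part of this sequence occurs with strong Wolfe steps: choose distinct points and values satisfying (11), and apply Lemma 3.1.

We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 3.3.** *Let $\psi_0,\dots,\psi_N$ be positive and smaller than a suitable absolute constant, with $|\psi_{k+1}-\psi_k|\le\psi_k^2$. Let $\varphi_k-\varphi_{k-1}=\psi_k$ and $\rho_1>0$, and define for $k\geq 1$*
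$$\xi_k=\rho_ke^{i\varphi_{k-2}},\qquad\rho_{k+1}=\rho_k\frac{\cos(\psi_{k-1}+\psi_k)}{\cos\psi_k},\qquad\ell_k=\rho_k\frac{\sin\psi_{k-1}}{\cos\psi_k}.\tag{12}$$
*Then $\xi_{k+1}-\xi_k=\ell_k\,ie^{i\varphi_k}$ and*
$$\ell_k=\rho_k\psi_k(1+O(\psi_k)),\qquad\rho_k-\rho_{k+1}=\rho_k\psi_k^2\big(\tfrac32+O(\psi_k)\big)\ge\tfrac54\ell_k\psi_k.\tag{13}$$
*Moreover, $|\xi_l-\xi_k|\gtrsim\rho_k\psi_k$ for distinct $k,l\in\{1,\dots,N\}$.*

*Proof.* After multiplication by $e^{-i\varphi_k}$, the points $\xi_k$ and $\xi_{k+1}$ have equal real parts, and their imaginary parts differ by $\ell_k$. Taylor expansion gives (13).

For the separation, put $\vartheta=|\varphi_{l-2}-\varphi_{k-2}|\ge\psi_k/2$. If $\vartheta\le1$, then $|\xi_l-\xi_k|\ge\rho_k\sin\vartheta\gtrsim\rho_k\psi_k$.

If $\vartheta>1$, choose $l'$ between $k$ and $l$ with $|\varphi_{l'-2}-\varphi_{k-2}|\in[1/2,1]$. Since $|\log(\psi_{m+1}/\psi_m)|\le2\psi_m$, we have $\psi_m\asymp\psi_k$ for $m$ between $k$ and $l'$. By (13), $|\log(\rho_{l'}/\rho_k)|\asymp\sum_m\psi_m^2\asymp\psi_k$. The radii are monotone, so $|\rho_l-\rho_k|\gtrsim\rho_k\psi_k$. ∎

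### 3.2. A passage from a small gradient to a large one

Write points of $\mathbb R^3$ as $(\xi,t)\in\mathbb C\times\mathbb R$. Fix a smooth cutoff $\chi$ that is supported in $B(0,3)\cap\{\xi\ne0\}$ and equals one near $\{\frac12\le|\xi|\le1,\ 0\le t\le2\}$. Put
$$F(\xi,t)=\chi(\xi,t)\,t^8(|\xi|-1),\qquad A=(1,-10,0).$$

**Proposition 3.4.** *Let $0<\mu\le1$ and $\gamma_1\in[\pi/4,\pi/2]$. For all sufficiently small $\varepsilon>0$, there are a path $r_1,\dots,r_N$ in $\mathbb R^3$ and a function $\Phi$ carrying it with the following properties. The estimates hold as $\varepsilon\to0$, uniformly in $\mu$ and $\gamma_1$.*

1. *$\operatorname{Lip}(\nabla\Phi)=O(1)$, $\|\Phi-F\|_{C^1}=o(1)$, and $\Phi$ is supported in $B(0,3)\cup B(A,1)$.*
2. *$r_1=A+o(1)$, $u_1=e_2+o(1)$, and $h_1=\varepsilon^8(\cos\gamma_1\,v-\sin\gamma_1\,u_1)$ for a unit vector $v=e_1+o(1)$ orthogonal to $u_1$.*
3. *$r_N=(1,0,1)+o(1)$, $u_N=e_2+o(1)$, $c_N=o(1)$ and $\|h_N\|\ge1$.*
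4. *$N\ge\exp(\varepsilon^{-3})$, and $\|h_k\|\ge\varepsilon^8$ for all $k$.*

*Proof.* Put $J=\varepsilon^{-3}$ and $R=\varepsilon^4$.

**Step 1: planar states.** Let $\varphi_1=0$ and $\varphi_k-\varphi_{k-1}=\gamma_k$, where
$$\tan\gamma_{k+1}=\max\{\sin\gamma_k,\ 2\mu\sin(\gamma_k/2)\}.$$
By (10), the pairs
$$u_k=(ie^{i\varphi_k},0),\qquad h_k=\varepsilon^8(e^{i\varphi_{k-1}},0)$$
are successive states with angles $\gamma_k$. Since $\mu\le1$, we have $\sin\gamma_k\le\tan\gamma_{k+1}\le2\sin(\gamma_k/2)$. It follows that
$$\frac12\le1-\frac1{2(1+\cos\gamma_k)}\le\cot^2\gamma_{k+1}-\cot^2\gamma_k\le1.$$
Hence $\gamma_k\asymp k^{-1/2}$ and $0<\gamma_k-\gamma_{k+1}=O(\gamma_k^3)$.

Call $k$ *aligned* if $\operatorname{dist}(\varphi_k,2\pi\mathbb Z)\le\varphi_k-\varphi_{k-1}$. An aligned index occurs within $O(\sqrt k)$ steps after any $k$. Fix a large absolute constant $k_0$, and let $k_{j+1}$ be the first aligned index that is at least $2k_j$. Then $k_{j+1}\le3k_j$.

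Let $K=k_I$ be the first of these indices with $K\ge e^{12J}$. Then
$$I=O(J),\qquad\gamma_*:=\gamma_{K+1}\asymp e^{-6J}.$$

**Step 2: planar points and their function.** Take any $r_1$, and let $s_k=4^{-k}\sqrt\varepsilon$ for $k\le k_0$. For $0\le j<I$, place the block of indices $k_j<k\le k_{j+1}$ at
$$r_k=a_j+(\xi_k,0).$$
Here $\xi_k$ is given by Lemma 3.3 with $\psi_k=\gamma_k$ and first radius $R$. Consecutive blocks are joined by a step of length $10R$. These rules determine the centers $a_j$.

Within a block, $\sum\gamma_k^2=O(1)$. By (13), the radii stay in $[\rho_*R,R]$ for an absolute $\rho_*>0$. By alignment, the second coordinate of $a_{j+1}-a_j$ is at least $7R$. Also $\|a_{j+1}-a_j\|\le12R$.

The balls $B(a_j,2R)$ are therefore disjoint and lie within $O(IR)=O(\varepsilon)$ of $r_{k_0+1}$. For $k\le k_0$, the point $r_k$ is at distance at least $s_k/2$ from all later points and from these balls.

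Fix a smooth cutoff $\chi_0$ that is supported in $\{0<\|x\|<2\}$ and equals one near $\{\rho_*\le\|x\|\le1\}$. Consider the function
$$\sum_{j=0}^{I-1}\chi_0\Big(\frac{r-a_j}R\Big)\,\varepsilon^8\big(\|r-a_j\|+20R(I-j)\big).$$
Its values are $O(\varepsilon^9)$, and its first and second derivatives are $O(\varepsilon^8I/R)=O(\varepsilon)$. Within a block it has the decrease required in (11), by (13). Between blocks it decreases by at least $19R\varepsilon^8\ge10Rc_k$.

At a block point, its gradient differs from $h_k$ by $O(\varepsilon^8\gamma_k)$. By Lemma 3.3, we may correct these gradients with Lemma 3.1, taking $d_{r_k}\asymp R\gamma_k$ and leaving the values unchanged. For $k\le k_0$, we take $d_{r_k}\asymp\sqrt\varepsilon$ and prescribe the gradient $h_k$ and the value $(k_0+1-k)\varepsilon^8$. Each of these first steps then has decrease at least $\varepsilon^8/2\ge s_kc_k$. All the corrections are covered by $\Lambda=O(\varepsilon^4)$.

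The resulting function $\Phi_1$ carries $r_1,\dots,r_K$. It is supported within $O(\sqrt\varepsilon)$ of $r_K$, and it is $o(1)$ together with its first two derivatives. Since $c_K$ is exponentially small,
$$\Phi_1(r_K)\ge20R\varepsilon^8\ge10c_K.\tag{14}$$

**Step 3: the helix.** In Steps 3–5 we build a second path, numbered again from $1$. It has the form
$$r_k=(\rho_ke^{i\varphi_{k-2}},t_k),\qquad u_k=\Big(\sqrt{1-p_k^2}\;ie^{i\varphi_k},\ p_k\Big),\qquad h_k=t_k^8n_k,$$
with $\|n_k\|=1$ and $\psi_k=\varphi_k-\varphi_{k-1}$. An orthonormal basis of $u_k^\perp$ is
$$v_k=(e^{i\varphi_k},0),\qquad w_k=\Big(-p_k\,ie^{i\varphi_k},\ \sqrt{1-p_k^2}\Big).$$

Start with
$$\varphi_1=0,\quad\psi_0=\psi_1=\gamma_1=\gamma_*,\quad\rho_1=1,\quad t_1=\varepsilon,\quad p_1=\gamma_*/\varepsilon.$$
Let $n_1$ be the unit vector with $n_1^Tu_1=-\sin\gamma_*$, $n_1^Te_3=-Jp_1^2$ and $n_1^Tv_1>0$. Its $w_1$-component is $O(Jp_1^2)$, so it exists and equals $v_1+O(\gamma_*)$.

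Given the data at index $k$, take $\rho_{k+1}$ and $\ell_k$ from (12) and put
$$s_k=\frac{\ell_k}{\sqrt{1-p_k^2}},\qquad t_{k+1}=t_k+s_kp_k,$$
$$n_{k+1}=\sqrt{1-\omega_k^2}\,v_k-\omega_kw_k,\qquad\omega_k=\frac{Jp_k^2}{\sqrt{1-p_k^2}}.$$
Then $r_{k+1}=r_k+s_ku_k$, $n_{k+1}\perp u_k$ and $n_{k+1}^Te_3=-Jp_k^2$. Formula (10) determines $\gamma_{k+1}$ and $u_{k+1}$, and hence $p_{k+1}$ and $\psi_{k+1}$.

**Step 4: estimates along the helix.** We claim that, as long as $t_k\le3/2$,
$$\begin{gathered}t_k\ge\varepsilon,\qquad\tfrac12\le\rho_k\le1,\qquad e^{-7J}\le\gamma_k\le p_k\le e^{-4J},\\ n_k^Tv_k>0,\qquad|n_k^Te_3+Jp_k^2|\le p_k\gamma_k,\\ |\psi_k-\gamma_k|+|\psi_{k-1}-\gamma_k|\le\gamma_k^2/2.\end{gathered}\tag{15}$$
This holds for $k=1$. Assume it up to index $k$. The bounds on $\gamma_k$ and $p_k$ imply
$$J^2p_k^2=o(\gamma_k).\tag{16}$$
The last line of (15) allows us to use (13), which gives
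$$t_{k+1}-t_k=(1+o(1))\rho_kp_k\gamma_k.\tag{17}$$

*One-step estimates.* Let $\tilde n=n_k+\sin\gamma_k\,u_k$. This vector lies in $u_k^\perp$ and has length $\cos\gamma_k$. By (15), the third coordinates of $\tilde n$ and $n_{k+1}$ differ by $O(p_k\gamma_k)$. Hence their $w_k$-components, which are both $o(1)$, differ by $O(p_k\gamma_k)$. Their $v_k$-components are positive, so these differ by $O(\gamma_k^2+p_k\gamma_k)$. Thus $\|n_{k+1}-\tilde n\|=O(p_k\gamma_k)$.

By (17), $t_{k+1}^8=t_k^8(1+O(p_k\gamma_k/\varepsilon))$. In the decomposition
$$q_k=c_ku_k+\big(t_{k+1}^8n_{k+1}-t_k^8\tilde n\big),$$
the second term is therefore $O(c_kp_k/\varepsilon)$, and it is orthogonal to $u_k$. Since $\mu\le1$,
$$c_k\le\max\{c_k,\mu\|q_k\|\}\le\|q_k\|\le c_k\big(1+O(p_k^2/\varepsilon^2)\big).$$
Using (10) and $\gamma_k\le p_k$, we obtain
$$\gamma_{k+1}=\gamma_k\big(1+O(p_k^2/\varepsilon^2)\big),\qquad c_{k+1}\ge c_k\cos\gamma_{k+1}.\tag{18}$$

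The third coordinate of (10) is
$$p_{k+1}=p_k\cos\gamma_{k+1}+Jp_k^2\sin\gamma_{k+1}=p_k+(1+o(1))Jp_k^2\gamma_k.\tag{19}$$
The horizontal part of $u_{k+1}$ is $ie^{i\varphi_k}$ multiplied by
$$\sqrt{1-p_k^2}\cos\gamma_{k+1}-\omega_kp_k\sin\gamma_{k+1}+i\sqrt{1-\omega_k^2}\sin\gamma_{k+1}.$$
Since $\omega_k\le p_k$, the argument of this number is
$$\psi_{k+1}=\gamma_{k+1}(1+O(p_k^2)).\tag{20}$$

*Summed estimates.* Estimates (17)–(20) hold, with the same constants, at every index $l\le k$. Because $J=\varepsilon^{-3}$, (18) and (19) give $|\gamma_{l+1}-\gamma_l|=O(\varepsilon(p_{l+1}-p_l))$. Since $\gamma_1=\varepsilon p_1$, it follows that $\gamma_l=O(\varepsilon p_l)$ for $l\le k+1$. Then (13) and (17) give
$$\rho_l-\rho_{l+1}\asymp\gamma_l^2=O\big(\varepsilon(t_{l+1}-t_l)\big).\tag{21}$$
Thus $\rho_{k+1}=1-O(\varepsilon)$ and $\sum_{l\le k+1}\gamma_l^2=O(\varepsilon)$.

By (18), $c_{k+1}\ge c_1/2$. Hence $\gamma_{k+1}\gtrsim\varepsilon^8\gamma_*$, which gives $\gamma_{k+1}\ge e^{-7J}$. By (17) and (19),
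$$p_{k+1}\le p_1\exp\big((1+o(1))Jt_{k+1}\big)\le e^{-9J/2+o(J)}\le e^{-4J}.$$
This proves the first line of (15) at $k+1$.

The second line follows from $n_{k+1}=v_{k+1}+o(1)$ and
$$J(p_{k+1}^2-p_k^2)=O(J^2p_k^3\gamma_k)=o(p_k\gamma_k).$$
By (16), (18) and (20), each of $\psi_k$, $\psi_{k+1}$ and $\gamma_{k+1}$ equals $\gamma_k+o(\gamma_k^2)$. This gives the third line and completes the induction.

By (17), each step raises $t$ by at least $e^{-14J}/4$, so $t$ eventually reaches $1$. Stop at the first aligned index with $t_k\ge1$. Since $t_{k+1}-t_k=O(e^{-4J}\psi_{k+1})$, one further revolution changes $t$ by only $o(1)$. The last point and state therefore satisfy property 3.

**Step 5: the function for the helix.** Let $\rho(t)$ interpolate the pairs $(t_k,\rho_k)$ linearly, and extend it by constants. By (21), both $1-\rho$ and $\operatorname{Lip}(\rho)$ are $O(\varepsilon)$. Put
$$G(\xi,t)=F(\xi,t)+\chi(\xi,t)\int_\varepsilon^t8x^7(1-\rho(x))\,dx.$$
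Then $\|G-F\|_{C^1}$ and $\operatorname{Lip}(\nabla(G-F))$ are $O(\varepsilon)$, and $G(r_1)=0$.

Consider the surface $|\xi|=\rho(t)$, $0\le t\le2$, which contains the helix. On it, $\partial_tG=0$, and the value of $G$ is a function of $t$ with derivative $t^8\rho'(t)$ almost everywhere. By (13) and (15),
$$G(r_k)-G(r_{k+1})\ge t_k^8(\rho_k-\rho_{k+1})\ge\tfrac54t_k^8\ell_k\psi_k\ge s_kc_k.$$
By (16),
$$\nabla G(r_k)=t_k^8(e^{i\varphi_{k-2}},0)=h_k+O(\gamma_k).$$

By Lemma 3.3, $r_k$ is at distance $\gtrsim\gamma_k$ from the other points of the helix. Lemma 3.1, with $d_{r_k}\asymp\gamma_k$ and $\Lambda=O(1)$, corrects the gradients and preserves the values. We obtain a function $\Phi_2$ that carries the helix and is supported in $B(0,3)$. It satisfies $\operatorname{Lip}(\nabla\Phi_2)=O(1)$ and $\|\Phi_2-F\|_{C^1}=o(1)$.

**Step 6: joining the two parts.** The planar state with index $K+1$ and the first helical state have the same gradient norm $\varepsilon^8$ and the same angle $\gamma_*$. In both, the direction is $e_2+o(1)$ and the normalized gradient is $e_1+o(1)$. Hence a rotation within $o(1)$ of the identity maps the former to the latter.

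Apply this rotation to the planar path and to $\Phi_1$. Then translate them so that a step of length $10$ from $r_K$ reaches the first point of the helix. The support of $\Phi_1$ now lies within $o(1)$ of $A$.

Put $\Phi=\Phi_1+\Phi_2$. By (14), the joining step satisfies (11), so $\Phi$ carries the joined path. Properties 1–3 follow from the construction. Property 4 holds because $K\ge e^{12J}$ and $t_k\ge\varepsilon$. ∎

### 3.3. Failure of strong convergence for $\mu\le1$

**Theorem 3.5.** *Let $0<\mu\le1$ and $n\ge4$. In both statements below, the function on $\mathbb R^n$ is coercive and has a globally Lipschitz gradient, and the steps satisfy the strong Wolfe conditions for all $0<\delta<\sigma<1$.*

1. *There are a function and a run of Algorithm 1 with $\limsup_k\|h_k\|\ge1$. This run has a nonstationary accumulation point.*
2. *For every sufficiently small $\epsilon>0$, there are a function and a run with $\|h_k\|\ge\epsilon$ for all $k\le\exp(\epsilon^{-3/8})$. Here $L$, $\Delta$ and the diameter of $\mathcal B$ are bounded by absolute constants.*

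*Proof.* An example extends to higher dimensions by adding the squares of the extra variables.

For part 2, use Proposition 3.4 with $\gamma_1=\pi/2$ and $\varepsilon^8=\epsilon$, and add $(\|r\|-100)_+^2$ to $\Phi$.

For part 1, write $r=(x,y)\in\mathbb R^3\times\mathbb R$. Fix a smooth cutoff $\zeta$ that is supported in $(3/4,5/4)$ and equals one near $1$. Put $y_j=2^{-j}$ and $\zeta_j(y)=\zeta(2^jy)$. The function will be
$$f(r)=F(x)+\sum_{j\ge1}\zeta_j(y)\big(4^{-j}+D_j(r)\big)+(\|r\|-100)_+^2,\tag{22}$$
where the $D_j$ will satisfy
$$\|\zeta_jD_j\|_{C^1}\le2^{-j},\qquad\operatorname{Lip}(\nabla(\zeta_jD_j))=O(1).\tag{23}$$
Given (23), the series converges in $C^1$. Its terms are supported in disjoint slabs and have uniformly Lipschitz gradients. Hence $f$ is coercive and has a Lipschitz gradient.

We construct the path in cycles. Cycle $j$ lies in $B(0,100)$ and in the interior of $\{\zeta_j=1\}$, so only $D_j$ affects it. It uses a parameter $\varepsilon$ chosen after all earlier cycles. Below, $o(1)$ refers to $\varepsilon\to0$ with $j$ and the earlier cycles fixed.

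*Entry condition.* For $j\ge2$, we require the following of the last point $r$ and state $(u,h)$ of cycle $j-1$. For some $s>0$, the point $P_0=r+su$ lies in $\{y=y_j\}$ within distance $1/2$ of $(1,10,5,y_j)$, and
$$f(r)-sc>4^{-j}.\tag{24}$$

*Steering rule.* Let $(u,h)$ be a state, and let $a$ be a unit vector with $a^Tu=o(1)$. Let $\hat a$ be the normalized projection of $a$ onto $u^\perp$, and choose $h'=-m\hat a$ with $0<m=o(c)$. By (10),
$$\gamma'=\pi/2-o(1),\qquad u'=a+o(1),\qquad c'=(1+o(1))m.$$

*Approach.* Choose a unit vector $a_0\in\operatorname{span}(e_1,e_2)$ orthogonal to the incoming direction. At successive points $P_0,\dots,P_5$, apply the steering rule with
$$a=a_0,\ -e_3,\ -e_1,\ -e_2,\ e_1,\ e_2\qquad\text{and}\qquad m=\varepsilon^3,\ \varepsilon^4,\dots,\varepsilon^8.$$
For $j=1$, start the run at $P_0=(1,10,5,y_1)$ with gradient $-\varepsilon^3e_1$ and direction $a_0=e_1$, and steer from $P_1$ on.

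Give the step from $P_0$ length $1$. Give the next four steps the lengths that, along the exact directions listed, would bring the third coordinate to $0$, the first to $-9$, the second to $-10$, and the first to $1$. Then $P_5=(A,y_j)+o(1)$.

*Passage.* Let $(u,h)$ be the state at $P_5$, with angle $\gamma$, and let $u^-=e_1+o(1)$ be the preceding direction. By (10),
$$h=\varepsilon^8(\cos\gamma\,v-\sin\gamma\,u),\qquad v=\sin\gamma\,u^-+\cos\gamma\,h/\|h\|.$$
The vectors $v=e_1+o(1)$ and $u=e_2+o(1)$ are orthonormal.

Apply Proposition 3.4 with $\gamma_1=\gamma$, and regard its path $r_1,\dots,r_N$ as lying in $\mathbb R^3\times\{0\}$. By property 2, a rigid motion $Q$ of $\mathbb R^4$ maps its first point and state to those at $P_5$. We can choose $Q$ to tend to the translation by $y_je_4$ as $\varepsilon\to0$.

Append the image of this path, and define $\tilde\Phi(Q(x,y))=\Phi(x)$. By property 1 and the smoothness of $F$, the difference $\tilde\Phi-F$ is $o(1)$ in $C^1$ on the slab $|y|\le1$. Its gradient has Lipschitz constant $O(1)$.

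*Exit.* Take one further step of length $10$, to $P_6=(1,10,1,y_j)+o(1)$. There, apply the steering rule with $m=\varepsilon c_N$ and with $a$ pointing from $(1,10,1,y_j)$ to $(1,10,5,y_{j+1})$. The rule applies because this $a$ is orthogonal to $e_2$.

*Definition of $D_j$.* The points $P_0,\dots,P_4,P_6$ are at distance more than $1/2$ from one another and from the support of $\tilde\Phi$. Lemma 3.1, with $d_x=1/2$ and $\Lambda=o(1)$, gives a function $W$ with the chosen gradients at these points and with
$$W(P_l)=\Phi(r_1)+(5-l)\varepsilon\quad(0\le l\le4),\qquad W(P_6)=\Phi(r_N)-10c_N.$$
These values are $o(1)$ because $F(A)=F(1,0,1)=0$. Put
$$D_j=\tilde\Phi-F+W.$$
Since $\zeta_j$ is fixed while $\varepsilon\to0$, the product rule gives (23) for small $\varepsilon$, with a constant independent of $j$.

*Verification of (11).* Near the points of the cycle, $f=4^{-j}+\tilde\Phi+W$, so the gradients are the prescribed ones. The decreases are sufficient for the following reasons.

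- For the step into $P_0$, use the strict inequality (24) and $f(P_0)=4^{-j}+o(1)$.
- Each of the next five steps decreases $f$ by $\varepsilon$, while $sc=O(\varepsilon^3)$.
- The passage is carried by $\tilde\Phi$.
- The step into $P_6$ gives equality in (11).

The ray leaving $P_6$ meets $\{y=y_{j+1}\}$ at $(1,10,5,y_{j+1})+o(1)$, and for that step $f(P_6)-sc=4^{-j}+o(1)$. Hence the entry condition holds for $j+1$ when $\varepsilon$ is small. Fix such an $\varepsilon$ and continue.

The infinite path is carried by (22) and starts along the negative gradient, so it is a run of Algorithm 1. Each cycle contains a point with gradient norm at least one. These points are bounded, so they have a nonstationary accumulation point. ∎

## 4. Application to regression models

Let $X$ be a design matrix of full column rank and $Y$ a data vector. Polynomial trend fitting by least squares, as in [1], minimizes $f(r)=\|Xr-Y\|^2$. Theorem 2.5 applies with $L=2\lambda_{\max}(X^TX)$ and $\nu=2\lambda_{\min}(X^TX)$. For $\mu>1$, every weak Wolfe step of FMSD therefore multiplies $f-f_*$ by at most
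$$1-\frac{2\delta(1-\sigma)(1-\mu^{-2})}{\operatorname{cond}(X^TX)}.$$

The robust loss $f(r)=\sum_j|(Xr-Y)_j|^p$ with $1<p<2$ is continuously differentiable, coercive and strictly convex. Its gradient need not be Lipschitz continuous on the level set, so it falls outside Theorem 2.6 of [1] in general. For $\mu>1$ and weak Wolfe steps, part 1 of Theorem 2.5 shows that the iterates converge to the unique minimizer.

## 5. Conclusions

Under the assumptions of [1], and in each dimension $n\ge4$, FMSD is strongly convergent for all objective functions and all Wolfe steps if and only if $\mu>1$. The same threshold separates an $O(\epsilon^{-2})$ iteration bound from the absence of any polynomial bound. For $\mu>1$, strong convergence needs no Lipschitz assumption. For $\mu\le1$, condition (C2) restores these guarantees.

These are worst-case results and do not identify the best value of $\mu$ in practice. The steps in our examples end at stationary points along the search lines, but we do not claim that they are line minimizers. We also leave open whether strong convergence can fail for every $\mu\le1$ in dimensions two and three.
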